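# Images of Convex Problems with One Binding Constraint and Their Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which plane sets are images of convex extremum problems. We consider problems with one binding constraint, a Slater point and a bounded feasible set, whose data are Lipschitz on bounded subsets of a Banach space of dimension at least two. The closed image of the feasible set is a region between a convex arc and a monotone arc, which move apart at a rate bounded below. To the second arc we attach a sequence of rescaled Lipschitz constants. We prove that such a region is a closed image if and only if this sequence is bounded. It is the image of a problem in finitely many variables if and only if the sequence lies in $\ell^s$ for some finite $s$. The least number of variables then differs by at most five from twice the exponent of convergence, and every integer $m\ge4$ occurs as this least number. The results are applied to dimension reduction under error bounds.

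## 1 Introduction

Image space analysis (for short, ISA) studies an extremum problem through the set of values taken jointly by its objective and constraint functions (see, e.g., [1,2]). Convexity of the problem does not make this set convex. For separation purposes, one therefore adds a cone to the image and works with the resulting convex extension.

Some arguments need the image itself. For a problem in $\mathbb R^m$ with one constraint, Li and Yang [2, Sect. 5] apply the Mountain Pass Theorem to functions that become infinite on the boundary of the image $\Sigma_0\subseteq\mathbb R^2$ of the feasible set. They assume that $\Sigma_0$ is connected and has interior points. The whole boundary matters there, including the part that the conic extension removes. This suggests two questions. Which sets $\Sigma_0$ arise from convex problems? Does the plane set $\Sigma_0$ retain information about the number $m$ of variables?

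For two quadratic functions, the joint range has been studied since Dines [3] (see, e.g., [4,5]). For convex data, one side of the image is the graph of the perturbation function, whose convexity is classical [6]. The opposite side is the graph of a maximal value function. Sensitivity results for such functions are available (see, e.g., [7]), and Yomdin [8] studied which functions are suprema of smooth families. The work closest to our dimension estimates is that of Bolte, Daniilidis, Ley and Mazet [9]. They constructed a convex function in the plane for which the Hausdorff distances between successive sublevel sets are not summable. To the best of our knowledge, the images of convex problems have not been classified.

In this paper, we classify them for problems with one binding constraint, a Slater point and a bounded feasible set, with data Lipschitz on bounded sets. Apart from elementary shape conditions, the answer depends on one sequence $(d_j)$, read off from the boundary near a single point. Problems in Banach spaces correspond exactly to bounded sequences. Problems in Euclidean spaces correspond exactly to sequences with a finite exponent of convergence $q$. The least number of variables then lies between $2q-1$ and $\max\{5,\lfloor 2q\rfloor+3\}$. We compute it exactly when $q>1$, $2q$ is not an integer, and the width of the image satisfies a Hölder condition at its lowest level. In particular, no fixed number of variables produces all images.

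The proofs use several known devices. Inequality (3) below is Robinson's error bound argument [10]. The coding in Lemma 4.1 goes back to Whitney [11], and much more general results of this kind are in [12]. The counting of caps comes from polyhedral approximation [13,14], combined here with Minty's parametrization [15]. Dimension four and the exponent $(m-1)/2$ play a similar role for critical values of distance functions (see [16] and the results of Ferry and Fu discussed there).

Section 2 contains the definitions and the elementary shape of the image. In Sects. 3 and 4, we characterize the images of problems in Banach spaces and in Euclidean spaces, respectively. Section 5 deals with the least number of variables and the sharpness of the bounds. Applications are given in Sect. 6.

## 2 Preliminaries and ISA for Convex Problems

Throughout, $X$ is a real Banach space with $\dim X\ge2$, and $B(\rho)$ is its closed ball of radius $\rho$ about the origin. The Euclidean norm is denoted by $|\cdot|$, and $u^+:=\max\{u,0\}$. We write $\operatorname{Lip}(\delta;I)\in[0,+\infty]$ for the Lipschitz constant of a function $\delta$ on an interval $I$.

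Consider the problem
$$\min f(x),\quad\text{s.t.}\quad g(x)\le1,$$
and set $R(b):=\{x\in X:g(x)\le b\}$.

**Definition 2.1** The pair $(f,g)$ is said to be *admissible* if

(i) $f,g:X\to\mathbb R$ are convex and Lipschitz on bounded sets;

(ii) $\inf_Xg=0$ and $R(1)$ is bounded;

(iii) the constraint is binding, i.e., $\inf_Xf<\inf_{R(1)}f$.

Its *feasible image* is $\Sigma(f,g):=\{(f(x),g(x)):x\in R(1)\}$.

The values $0$ and $1$ are only a normalization. In [2], the constraint has the form $\tilde g(x)\ge0$. Suppose that $\tilde g$ is concave, the feasible set is bounded, and a Slater point exists. With $\mu:=\sup\tilde g>0$ and $g:=1-\tilde g/\mu$, the set $\Sigma_0$ of [2] is obtained from $\Sigma(f,g)$ by the affine bijection $(a,b)\mapsto(f(\bar x)-a,\mu(1-b))$, where $\bar x$ is the reference point.

**Definition 2.2** A *cup* is a set
$$\Sigma=\{(a,b)\in\mathbb R^2:0\le b\le1,\ \pi(b)\le a\le\delta(b)\},$$
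where $\pi,\delta:[0,1]\to\mathbb R$ are continuous, $\pi$ is convex, $\pi(0)\le\delta(0)$, and for some $c>0$ the functions $\delta(b)-cb$ and $-\pi(b)-cb$ are nondecreasing. We set $\iota:=0$ if $\pi(0)<\delta(0)$, and $\iota:=1$ if $\pi(0)=\delta(0)$.

With $I_j:=[2^{-j-1},2^{-j}]$, the *slope sequence* and the *index* of $\Sigma$ are
$$d_j:=2^{-j}\operatorname{Lip}(\delta;I_j)\quad(j\ge0),\qquad q:=\inf\Big\{s>0:\sum_jd_j^s<+\infty\Big\}\in[0,+\infty].$$

Put $K_b:=b\operatorname{Lip}(\delta;[b/2,b])$ for $0<b\le1$. Then
$$cb\le K_b\le2\max\{d_j,d_{j+1}\},\quad\forall b\in I_j.\tag{1}$$
The slope sequence is bounded iff there is $C\ge c$ such that
$$\delta(b)-\delta(t)\le C(1-t/b),\quad 0\le t<b\le1.\tag{2}$$
Indeed, (2) gives $d_j\le2C$. For the converse, use (1) when $t\ge b/2$ and the boundedness of $\delta$ when $t<b/2$.

The next proposition collects elementary facts.

**Proposition 2.1** *Let $(f,g)$ be admissible. Then, $\operatorname{cl}\Sigma(f,g)$ is a cup with bounded slope sequence, and*
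$$\pi(b)=\inf_{R(b)}f,\qquad\delta(b)=\sup_{R(b)}f,\qquad 0<b\le1.$$
*Moreover, the level set $\{g=b\}$ is connected for each $b\in[0,1]$.*

*Proof* Define $\pi$ and $\delta$ on $]0,1]$ by these formulas. They are bounded and monotone, and we extend them to $0$ by their limits. The function $\pi$ is convex and nonincreasing, hence continuous on $[0,1]$.

Fix $x^1$ with $\eta:=\pi(1)-f(x^1)>0$, so that $g(x^1)>1$. Choose $\rho\ge1$ with $R(1)\cup\{x^1\}\subseteq B(\rho)$, and a Lipschitz constant $L\ge1$ of $f$ and $g$ on $B(3\rho)$.

Let $0<t<b\le1$, $x\in R(t)$ and $\lambda:=(b-t)/(2\rho L)$. The points $x^\pm:=x\pm\lambda(x-x^1)$ belong to $R(b)$. By convexity, $f(x^+)\ge f(x)+\lambda\eta$ and $f(x^-)\le f(x)-\lambda\eta$. This gives the monotonicity conditions of Definition 2.2 with $c:=\eta/(2\rho L)$.

Now let $0\le t_0<t<b\le1$, $x\in R(b)$, $x^0\in R(t_0)$ and $\lambda:=(b-t)/(b-t_0)$. Then $x+\lambda(x^0-x)\in R(t)$, and so
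$$f(x)-\lambda L\|x-x^0\|\le f(x+\lambda(x^0-x))\le\delta(t).\tag{3}$$
Letting $t_0\downarrow0$ yields (2). In particular, $\delta$ is continuous.

Let $0<b\le1$. The set $\{g=b\}$ is the boundary of the bounded convex body $R(b)$. It is homeomorphic to the unit sphere, and hence connected. The set $\{g=0\}$ is convex.

Each $x\in R(b)$ lies on a segment with endpoints in $\{g=b\}$, and $f\ge f(x)$ at one of them. The segment from $x$ to $x^1$ meets $\{g=b\}$ at a point where $f\le f(x)$. Thus $f(\{g=b\})$ is an interval with endpoints $\pi(b)$ and $\delta(b)$. Since also $f(R(0))\subseteq[\pi(0),\delta(0)]$, the conclusion follows. □

The symbols $x^1,\eta,\rho,L$ keep this meaning whenever an admissible pair is given. If $X=\mathbb R^m$, then $\Sigma(f,g)$ is compact and is itself a cup.

## 3 Images of Problems in Banach Spaces

In this section, we prove the converse of Proposition 2.1. All our constructions rest on the following lemma, which assembles a convex problem from concave minorants of $\delta$.

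**Lemma 3.1** *Let $\Sigma$ be a cup, $H\ne\{0\}$ a Hilbert space, and $(y_e)_{e\in A}$ a bounded family in $H$. Let $T_e\le\delta$, $e\in A$, be continuous concave functions on $[0,1]$ such that each $T_e(t)-ct$ is nondecreasing and $\inf_eT_e(0)>-\infty$. Assume that for each $b\in\,]0,1]$ there is $e(b)\in A$ with*
$$\delta(b)-T_e(b)\le\|y_e-y_{e(b)}\|^2,\quad\forall e\in A.\tag{4}$$
*If $\dim H=\infty$, assume this for $b=0$ as well. Then, $\Sigma$ is the feasible image of an admissible pair on $X:=\mathbb R^{1+\iota}\times H$.*

*Proof* We first produce the graph of $\delta$. Extend $T_e$ to $[0,+\infty[$ with slope $c$, and set
$$\psi_e(u):=\min\{t\ge0:T_e(t)\ge u\},\quad u\in\mathbb R.$$
This function is convex and $1/c$-Lipschitz. For $b\ge0$, we have $\psi_e(u)\le b$ iff $u\le T_e(b)$. On $\mathbb R\times H$, define
$$\ell_e(z,y):=z+2\langle y_e,y\rangle-\|y_e\|^2,\qquad f_1:=\sup_e\ell_e,\qquad g_1:=\sup_e\psi_e\circ\ell_e.$$
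Both $f_1$ and $g_1$ are finite, convex and Lipschitz. If $g_1\le b\le1$ at a point, then $f_1\le\sup_eT_e(b)\le\delta(b)$ there. At $w_b:=(\delta(b)-\|y_{e(b)}\|^2,y_{e(b)})$, condition (4) gives
$$\ell_e(w_b)=\delta(b)-\|y_e-y_{e(b)}\|^2\le T_e(b).$$
Hence $f_1(w_b)=\delta(b)$ and $g_1(w_b)\le b$.

We next produce the graph of $\pi$. Extend $\pi$ to $[0,+\infty[$ with slope $-c$. Define $g_0(a):=\pi^{-1}(a)$ for $a\le\pi(0)$, and $g_0(a):=(a-\delta(0))^+/c$ for $a\ge\pi(0)$. Then $g_0$ is nonnegative, convex and Lipschitz, and
$$g_0(a)\le b\le1\quad\Longrightarrow\quad\pi(b)\le a\le\delta(0)+cb\le\delta(b).$$

To combine the two parts, we choose an affine function $f_0$ on $X$ and points $x_b\in X$. If $\iota=1$, write $x=(a,z,y)$, and set $f_0(x):=a$ and $x_b:=(\delta(0),w_b)$. If $\iota=0$, write $x=(z,y)$, and set $x_b:=w_b$ and
$$f_0(x):=\tfrac12(\pi(0)+\delta(0))+\langle v,y\rangle,$$
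where $v\ne0$ is so small that $f_0(x_b)\in[\pi(0),\delta(0)]$ for all $b$.

In both cases, there is a segment $S\subseteq X$ with $f_0(S)=[\pi(2),\pi(0)]$. Translating $S$ in the negative $z$-direction does not change $f_0$. We may therefore assume that $g_1=0$ and $f_1\le\pi(2)$ on $S$. Choose $M$ such that $B(M)$ contains $S$ and all the points $x_b$, and define
$$f:=\max\{f_0,f_1\},\qquad g:=\max\{g_0\circ f_0,\ g_1,\ \|\cdot\|-M\}.$$

If $g(x)\le b\le1$, then $\pi(b)\le f(x)\le\delta(b)$. Thus $\Sigma(f,g)\subseteq\Sigma$. On $S$ we have $(f,g)=(f_0,g_0\circ f_0)$. Consequently, the pair is admissible, and every point $(\pi(b),b)$ with $0\le b\le1$ is attained. Moreover, $f(x_b)=\delta(b)$ and $g(x_b)\le b$. Since $\delta$ is strictly increasing, $g(x_b)=b$.

The level sets of $g$ are connected, so $\Sigma(f,g)$ contains the whole section of $\Sigma$ at every level $b$ for which (4) is assumed. If $\dim H<\infty$, the remaining section $b=0$ is obtained by compactness. □

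**Theorem 3.1** *For a set $\Sigma\subseteq\mathbb R^2$, the following statements are equivalent:*

(i) *$\Sigma=\operatorname{cl}\Sigma(f,g)$ for an admissible pair on some Banach space;*

(ii) *$\Sigma=\Sigma(f,g)$ for an admissible pair on $\ell^2$;*

(iii) *$\Sigma$ is a cup with bounded slope sequence.*

*Proof* Clearly (ii)⇒(i), and (i)⇒(iii) is Proposition 2.1.

Assume (iii), so that (2) holds. Take $A:=[0,1]$, $e(b):=b$ and $H:=L^2(0,1)$. Set $T_0(t):=\delta(0)+ct$ and $y_0:=0$. For $b>0$, set
$$T_b(t):=\delta(b)+\min\{c(t-b),\,C(t-b)/b\},\qquad y_b:=\sqrt{C/b}\;\mathbf 1_{[0,b]}.$$
Then $T_b\le\delta$ and $T_b(0)\ge\delta(0)-C$. For $0\le t<b\le1$, both $\delta(t)-T_b(t)$ and $\delta(b)-T_t(b)$ are at most $C(1-t/b)$. On the other hand, $\|y_b-y_0\|^2=C$, and for $t>0$,
$$\|y_b-y_t\|^2=2C\big(1-\sqrt{t/b}\big)\ge C(1-t/b).$$
Thus (4) holds, and Lemma 3.1 gives (ii). □

## 4 Images of Problems in Euclidean Spaces

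In finite dimensions, each large term $d_j$ uses up a definite amount of volume. This leads to a summability condition.

**Proposition 4.1** *If a cup is the feasible image of an admissible pair on $\mathbb R^m$, then $\sum_jd_j^{(m+1)/2}<+\infty$.*

*Proof* For each $j$, choose $t_j<b_j$ in $I_j$ with
$$\delta(b_j)-\delta(t_j)\ge2^{j-1}d_j(b_j-t_j).$$
Let $x_j$ maximize $f$ on $R(b_j)$, and let $\zeta_j\in\partial f(x_j)$. Then $|\zeta_j|\le L$. For $x^0\in R(2^{-j-2})$ and $\lambda:=(b_j-t_j)/(b_j-2^{-j-2})$, the subgradient inequality and the second inequality in (3) give
$$\lambda\langle\zeta_j,x^0-x_j\rangle\le\delta(t_j)-\delta(b_j).$$
Since $b_j-2^{-j-2}\ge2^{-j-2}$, it follows that
$$\langle\zeta_j,x^0-x_j\rangle\le-d_j/8,\quad\forall x^0\in R(2^{-j-2}).\tag{5}$$
In particular, $\zeta_j\ne0$.

Put $h_j:=\min\{1,d_j/(8L)\}$. By (5), the cap
$$\{x_j+v:|v|\le1,\ \langle\zeta_j,v\rangle>(1-h_j)|\zeta_j|\}$$
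is contained in $R(2^{-j})+B(1)$ and is disjoint from $R(2^{-j-2})+B(1)$. Hence caps whose indices have the same parity are pairwise disjoint subsets of $B(\rho+1)$. The $j$th cap contains an open cone of height $h_j$ and base radius $\sqrt{h_j}$. Comparing volumes gives $\sum_jh_j^{(m+1)/2}<+\infty$, which proves the assertion. □

For the converse, we need the following Whitney-type coding. We include its short proof.

**Lemma 4.1** *Let $n$ be an integer, $1\le s<n/2$, and let $I$ be a bounded interval. Then, there is a bounded mapping $Y:I\to\mathbb R^n$ with $|Y(\tau)-Y(\tau')|^2\ge|\tau-\tau'|^{1/s}$ for all $\tau,\tau'\in I$.*

*Proof* We may take $I=[0,1]$. Fix an expansion of each $\tau$ in base $2^n$, and identify its digits with vectors $v_k(\tau)\in\{0,1\}^n$. Put $\vartheta:=2^{-n/(2s)}<1/2$ and $Y_0(\tau):=\sum_{k\ge1}\vartheta^kv_k(\tau)$. If the expansions of $\tau$ and $\tau'$ first differ at place $k$, then
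$$|\tau-\tau'|^{1/s}\le\vartheta^{2k-2},\qquad|Y_0(\tau)-Y_0(\tau')|\ge\vartheta^k\,\frac{1-2\vartheta}{1-\vartheta}.$$
A suitable multiple of $Y_0$ has the required property. □

**Proposition 4.2** *Let $\Sigma$ be a cup with index $q$, and let $n\ge3$ be an integer with $n>2q$. Then, $\Sigma$ is the feasible image of an admissible pair on $\mathbb R^{n+1+\iota}$.*

*Proof* Choose $s$ with $\max\{1,q\}<s<n/2$, so that $\sum_jd_j^s<+\infty$. We need minorants that follow $\delta$ more closely than those of Theorem 3.1. For $0<b\le1$ and $0\le t\le b$, define
$$U_b(t):=K_b\Big(1-\frac tb\Big)+\int_{]0,b/2]}\Big(2-\frac t\sigma\Big)^+d\delta(\sigma).$$
The function $U_b$ is continuous and convex, and $U_b(b)=0$. By (1), its slopes are at most $-c$. We claim that
$$\delta(b)-\delta(t)\le U_b(t)\le K_b(1-t/b)+2[\delta(b/2)-\delta(t/2)].\tag{6}$$
The upper bound holds because the integrand is at most $2$ and vanishes for $\sigma\le t/2$. If $t\ge b/2$, the lower bound follows from the definition of $K_b$. If $t<b/2$, the first term of $U_b(t)$ is at least $K_b/2\ge\delta(b)-\delta(b/2)$, and the integrand is at least $1$ on $]t,b/2]$. This proves (6).

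Set $T_b(t):=\delta(b)-U_b(t)$ for $t\le b$, and $T_b(t):=\delta(b)+c(t-b)$ for $t\ge b$. These are continuous concave minorants of $\delta$ with slopes at least $c$. By (1) and (6), the values $T_b(0)$ are bounded below. For $0<t<b\le1$, both $\delta(t)-T_b(t)$ and $\delta(b)-T_t(b)$ are at most
$$E(t,b):=[\delta(b)-\delta(t)]+2[\delta(b/2)-\delta(t/2)]+K_b(1-t/b).$$

We now bound $E$ by the increments of a single function. Put $d_{-1}:=0$, let $\kappa:=2\max\{d_{j-1},d_j,d_{j+1}\}$ on the interior of $I_j$, and define
$$\tau(b):=\delta(b)+2\delta(b/2)+\int_0^b\kappa(\sigma)^s\,\frac{d\sigma}\sigma.$$
This function is increasing, and it is bounded because $\sum_jd_j^s<+\infty$. By (1), $\kappa\ge K_b$ almost everywhere on $[b/2,b]$. Therefore,
$$\int_t^b\kappa(\sigma)^s\,\frac{d\sigma}\sigma\ge K_b^s\,\frac{b-\max\{t,b/2\}}b\ge\frac12\big[K_b(1-t/b)\big]^s.$$
Writing $\Delta:=\tau(b)-\tau(t)$, we obtain
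$$E(t,b)\le\Delta+(2\Delta)^{1/s}\le C_1\Delta^{1/s},$$
with $C_1$ independent of $t$ and $b$.

Take $Y$ from Lemma 4.1 on an interval containing the range of $\tau$, and set $y_b:=\sqrt{C_1}\,Y(\tau(b))$. Then (4) holds with $A:=\,]0,1]$ and $e(b):=b$. Lemma 3.1 with $H:=\mathbb R^n$ completes the proof. □

Denote by $m(\Sigma)$ the least $m\ge2$ such that $\Sigma$ is the feasible image of an admissible pair on $\mathbb R^m$.

**Theorem 4.1** *A set $\Sigma\subseteq\mathbb R^2$ is the feasible image of an admissible pair on some $\mathbb R^m$, $m\ge2$, if and only if it is a cup whose slope sequence belongs to $\ell^s$ for some finite $s$. In this case,*
$$2q-1\le m(\Sigma)\le\max\{4,\lfloor2q\rfloor+2\}+\iota.\tag{7}$$

*Proof* Necessity and the lower bound follow from Propositions 2.1 and 4.1. Sufficiency and the upper bound follow from Proposition 4.2 with $n:=\max\{3,\lfloor2q\rfloor+1\}$. □

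*Remark 4.1* The conic extension $\Sigma+\mathbb R^2_+$ depends only on $\pi$, whereas $q$ depends only on $\delta$. The obstruction to a small number of variables therefore lies in the part of the boundary that the extension removes.

## 5 The Least Number of Variables

In this section, we improve the lower bound in (7) under a Hölder condition. We then show that neither bound in (7) can be improved in general. We begin with a counting lemma.

**Lemma 5.1** *Let $\rho,L\ge1$ and $0<r\le1$. Let $x_i,\zeta_i\in\mathbb R^n$, $1\le i\le N$, satisfy $|x_i|\le\rho$, $|\zeta_i|\le L$ and*
$$\langle\zeta_j,x_i-x_j\rangle\le-r,\qquad\langle\zeta_i,x_j-x_i\rangle\le\frac{r^2}{4\rho L\sqrt n},\qquad\forall j<i.$$
*Then, $N\le Kr^{-(n-1)/2}$, where $K$ depends only on $n$, $\rho$ and $L$.*

*Proof* For $i<N$, the first inequality, applied to the indices $i$ and $N$, gives $\|\zeta_i\|_\infty\ge r/(2\rho\sqrt n)$. Set $\theta_i:=\zeta_i/\|\zeta_i\|_\infty$. For $j<i<N$, we obtain
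$$\langle\theta_j-\theta_i,x_j-x_i\rangle\ge\frac rL-\frac r{2L}=\frac r{2L}.$$
Each $\theta_i$ lies on one of the $2n$ facets of $[-1,1]^n$. Fix a facet, and let $\Pi:\mathbb R^n\to\mathbb R^{n-1}$ delete the coordinate that is constant on it. If $\theta_i$ and $\theta_j$ lie on this facet, then
$$|\Pi(\theta_j+x_j)-\Pi(\theta_i+x_i)|^2\ge4\langle\theta_j-\theta_i,x_j-x_i\rangle\ge2r/L.$$
The points $\Pi(\theta_i+x_i)$ lie in a ball of radius $\sqrt n+\rho$ in $\mathbb R^{n-1}$. A comparison of volumes gives the bound. □

**Theorem 5.1** *Let $\Sigma$ be a cup with finite index $q$. Assume that its width $w:=\delta-\pi$ satisfies*
$$w(b)-w(0)=O(b^\gamma)\quad\text{as }b\downarrow0,\tag{8}$$
*for some $\gamma>0$. Then, $m(\Sigma)\ge2q+1+\iota$. If, in addition, $q>1$ and $2q$ is not an integer, then*
$$m(\Sigma)=\lfloor2q\rfloor+2+\iota.$$

*Proof* Let $\Sigma=\Sigma(f,g)$ for an admissible pair on $\mathbb R^m$, and take $x_j,\zeta_j$ from the proof of Proposition 4.1. For small $r>0$, put $j_0:=\lceil3\gamma^{-1}\log_2(1/r)\rceil$ and $\bar b:=2^{-j_0}$. By (8), $w(\bar b)-w(0)=O(r^3)$.

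Let $J$ be a finite set of indices $j\ge j_0$ of the same parity with $d_j\ge16r$. For $j<i$ in $J$, inequality (5) and the subgradient inequality yield
$$\langle\zeta_j,x_i-x_j\rangle\le-2r,\qquad\langle\zeta_i,x_j-x_i\rangle\le\delta(\bar b)-\delta(0)=O(r^3).\tag{9}$$
Thus Lemma 5.1 applies with $n=m$ when $r$ is small.

If $\iota=1$, we gain one dimension. Let $x^*$ minimize $f$ on $R(\bar b)$. By the optimality condition for convex minimization [6, Theorem 27.4], there is $\zeta^*\in\partial f(x^*)$ with $\langle\zeta^*,x-x^*\rangle\ge0$ on $R(\bar b)$. Since $w(0)=0$, we have
$$0\le\langle\zeta^*,x-x^*\rangle\le w(\bar b)=O(r^3),\quad\forall x\in R(\bar b).$$
Also $|\zeta^*|\ge\eta/(2\rho)$, because $\langle\zeta^*,x^1-x^*\rangle\le-\eta$. Hence, for $i,j\in J$, the component of $x_i-x_j$ along $\zeta^*$ is $O(r^3)$. Projecting all $x_j$ and $\zeta_j$ orthogonally onto $(\zeta^*)^\perp$ changes the inner products in (9) by $O(r^3)$. Lemma 5.1 therefore applies with $n=m-1$ when $r$ is small.

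In both cases,
$$\#\{j:d_j\ge16r\}=O\big(\log(1/r)+r^{-(m-1-\iota)/2}\big).$$
Summing over dyadic values of $r$ gives $\sum_jd_j^s<+\infty$ for every $s>(m-1-\iota)/2$. This proves the first assertion. The second follows from it and (7). □

The following example shows that every number of variables from four on is needed for some image.

*Example 5.1* Let $0<r_j\le1$ for $j\ge1$. Define
$$\delta(b):=b+\sum_{j\ge1}2^jr_j\operatorname{length}\big([0,b]\cap[2^{-j}-4^{-j},2^{-j}]\big).$$
Take $\pi(b):=-1-b$ to obtain $\iota=0$, or $\pi(b):=-b$ to obtain $\iota=1$. The resulting cup is bounded by a polygonal curve whose vertices accumulate only at the origin. We have $d_j=r_j+2^{-j}$ for $j\ge1$. Moreover, $b\le\delta(b)\le5b$, so (8) holds.

For an integer $m\ge4$, choose $r_j:=j^{-4/(2m-3)}$. Then $2q=m-3/2$, and Theorem 5.1 gives $m(\Sigma)=m+\iota$. In particular, the upper bound in (7) is attained for both values of $\iota$.

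If instead $r_j:=1$ for all $j$, then the cup is the feasible image of an admissible pair on $\ell^2$, but of no admissible pair on a Euclidean space.

The next example shows that the exponent $(m+1)/2$ in Proposition 4.1 is optimal, and that (8) cannot be dropped from Theorem 5.1.

*Example 5.2* Let $m\ge2$ and $m/2<p<(m+1)/2$. Put $r_j:=j^{-1/p}$, and choose $0<\varepsilon<1/p$ with $(1+\varepsilon)p\le(m+1)/2$. Let $\omega$ be the continuous function on $[0,1]$ with $\omega(0)=0$ that is affine on each $I_j$ and increases there by $(j+3)^{-1-\varepsilon}$. It is concave, with slopes at least $2/9$. Set $T_0:=\omega$ and, for $j\ge1$,
$$\lambda_j(t):=\omega(2^{-j})+2^jr_j(t-2^{-j}),$$
$$T_j(t):=\min\{\omega(t),\lambda_j(t)\}+9^{-j}\big(2^{-j-2}-|t-2^{-j}|\big).$$
These functions are concave and uniformly bounded, with slopes at least $c:=1/9$. The inequality $T_j>\omega$ can hold only on $V_j:=\{t:|t-2^{-j}|<2^{-j-2}\}$, and these intervals are pairwise disjoint. Hence $\delta:=\sup_{j\ge0}T_j$ and $\pi(b):=-1-b$ define a cup with $\iota=0$. Near $2^{-j}$ we have $\delta=T_j$, so $d_j\ge r_j$ and $q\ge p$.

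Let $e(b):=i$ if $T_i(b)>\omega(b)$ for some $i\ge1$, and $e(b):=0$ otherwise. If $e(b)=i\ge1$ and $j\ge1$, then
$$\delta(b)-T_j(b)\le9^{-i}+9^{-j}+(\omega(b)-\lambda_j(b))^+.$$
For $j>i$, the last term vanishes, since the slopes of $\omega$ to the right of $2^{-j}$ are at most $2^jr_j$. For $j<i$, it is at most
$$\beta_{ij}:=\Big(r_j-\sum_{l=j}^{i-2}(l+3)^{-1-\varepsilon}\Big)^+.$$
Since $\varepsilon<1/p$, for large $j$ the inequality $\beta_{ij}>0$ forces $i\le2j$, and then $i-j=O(i^{1+\varepsilon-1/p})$. Consequently,
$$\sum_{1\le j<i}(2\cdot9^{-j}+\beta_{ij})^{(m-1)/2}=O\big(1+i^{1+\varepsilon-(m+1)/(2p)}\big)=O(1).$$
By comparing volumes, we can choose $y_1,y_2,\dots$ successively in one sufficiently large ball of $\mathbb R^{m-1}$ so that
$$|y_i-y_j|^2\ge2\cdot9^{-j}+\beta_{ij},\quad1\le j<i.$$
Choosing $y_0$ far enough from this ball gives (4). By Lemma 3.1, $m(\Sigma)\le m$. Since $2q-1>m-1$, inequality (7) yields $m(\Sigma)=m=\lceil2q-1\rceil$.

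## 6 Some Applications

### 6.1 Applications to Dimension Reduction

A large number of variables can be necessary only when the sublevel sets of $g$ shrink very slowly.

**Corollary 6.1** *Let $(f,g)$ be an admissible pair on a Banach space with $R(0)\ne\emptyset$. Set $h(b):=\sup_{x\in R(b)}\operatorname{dist}(x,R(0))$. Then, the following statements are true:*

(i) *If $\sum_jh(2^{-j})^s<+\infty$ for some $s>0$, then $\operatorname{cl}\Sigma(f,g)$ is the feasible image of an admissible pair in at most $\max\{5,\lfloor2s\rfloor+3\}$ variables;*

(ii) *If $\operatorname{dist}(x,R(0))\le C\,g(x)^\gamma$ on $R(1)$ for some $C,\gamma>0$, then at most five variables are needed.*

*Proof* Taking $t_0=0$ in (3) gives $\delta(b)-\delta(t)\le Lh(b)(b-t)/b$ for $0<t<b\le1$. Hence $d_j\le2Lh(2^{-j})$, and so $q\le s$ in case (i) and $q=0$ in case (ii). Proposition 2.1 and Theorem 4.1 now apply. □

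### 6.2 Applications to the Mountain Pass Setting

**Corollary 6.2** *For an admissible pair on $\mathbb R^m$, $m\ge2$, the set $\Sigma_0$ of [2, Sect. 5] is compact and connected. It is the closure of its interior, which is homeomorphic to an open square.*

*Proof* By Proposition 2.1, $\Sigma_0$ is affinely equivalent to a cup. The mapping $(\lambda,b)\mapsto((1-\lambda)\pi(b)+\lambda\delta(b),b)$ takes $[0,1]^2$ continuously onto this cup, and $]0,1[^2$ homeomorphically onto its interior. □

Thus the standing hypotheses on $\Sigma_0$ in [2, Proposition 5.3] hold automatically for these problems. Continuity of the data and boundedness of the feasible set, which are mentioned there as sufficient for connectedness, are not enough by themselves. For $f(x):=x$ and $\tilde g(x):=\frac14-(x^2-1)^2$ on $\mathbb R$, the set $\Sigma_0$ has two components.

## 7 Conclusions

We have classified the closed feasible images of admissible convex problems. They are the cups with bounded slope sequence, and those that arise in finitely many variables are the cups of finite index. The index determines the least number of variables up to the bounds (7), both of which are attained. Under the Hölder condition (8), the index and $\iota$ determine this number exactly, provided that $q>1$ and $2q$ is not an integer.

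We have not determined $m(\Sigma)$ exactly in all remaining cases. We have also not treated problems with an unbounded feasible set, a constraint that is not binding, or several constraints.

## References

1. Giannessi, F.: Constrained Optimization and Image Space Analysis. Springer, New York (2005)
2. Li, J., Yang, L.: Set-valued systems with infinite-dimensional image and applications. J. Optim. Theory Appl. **179**, 868–895 (2018)
3. Dines, L.L.: On the mapping of quadratic forms. Bull. Am. Math. Soc. **47**, 494–498 (1941)
4. Polyak, B.T.: Convexity of quadratic transformations and its use in control and optimization. J. Optim. Theory Appl. **99**, 553–583 (1998)
5. Flores-Bazán, F., Opazo, F.: Characterizing the convexity of joint-range for a pair of inhomogeneous quadratic functions and strong duality. Minimax Theory Appl. **1**, 257–290 (2016)
6. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
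7. Guo, L., Ye, J.J., Zhang, J.: Sensitivity analysis of the maximal value function with applications in nonconvex minimax programs. arXiv:2303.01474 (2023)
8. Yomdin, Y.: On functions representable as a supremum of a family of smooth functions. SIAM J. Math. Anal. **14**, 239–246 (1983)
9. Bolte, J., Daniilidis, A., Ley, O., Mazet, L.: Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. Trans. Am. Math. Soc. **362**, 3319–3363 (2010)
10. Robinson, S.M.: An application of error bounds for convex programming in a linear space. SIAM J. Control **13**, 271–273 (1975)
11. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
12. Balka, R., Keleti, T.: Lipschitz images and dimensions. arXiv:2308.02639 (2023)
13. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
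14. Bronshtein, E.M., Ivanov, L.D.: The approximation of convex sets by polyhedra. Sib. Math. J. **16**, 852–853 (1975)
15. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
16. Rataj, J., Zajíček, L.: Critical values and level sets of distance functions in Riemannian, Alexandrov and Minkowski spaces. arXiv:0911.4020 (2009)
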